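# The Exact Price of Softmax Feedback in Performative Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a selected set shifts the distribution on which it is scored, the known guarantees for submodular maximization lose an additive penalty proportional to the size of the set. We ask what such feedback really costs in the softmax model on which these guarantees were tested, and we find two sharp thresholds.

Stability depends only on the influence of a single item. If one exchange changes each topic weight by a factor of at most $e^{\lambda}$, randomized retraining attains the stability factor $1-\exp(-e^{-\lambda})$ for every budget. On some instances no distribution over sets does better.

Optimality depends on the total influence. If a full set can raise a weight by a factor $e^{a}$ or lower it by a factor $e^{b}$, the best polynomial-time ratio is $\min\{1-1/e,\,e^{-a-b}\}$ for $b\le1$ and $e^{-a}/(eb)$ for $b\ge1$. This holds for bounded total logit shifts, under a hardness assumption for 3SAT. Weak feedback is therefore free, although it destroys monotonicity and submodularity.

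## 1 Introduction

A platform that shows $k$ items wants to cover the interests of its users, and what it shows also moves those interests. Anonymous (2027), hereafter PSDM, model this situation by

$$\mathrm{OPT}=\max_{|S|\le k}F(S),\qquad F(S)=G(S;S),\qquad G(S;T)=\mathbb E_{\xi\sim\mathcal D(T)}f(S,\xi),\tag{1}$$

where each $f(\cdot,\xi)$ is monotone and submodular. They prove that greedy retraining, if it stops at tolerance $\tau$, returns a set of value at least $(1-1/e)(\mathrm{OPT}-2k\rho)-\tau$. Here $\rho$ bounds the effect of one deployed item on $G$. Their experiments use a coverage model whose topic weights are a softmax of a linear function of the deployed set.

This bound charges for all $k$ items at once, and it says nothing when $2k\rho\ge\mathrm{OPT}$. We ask how much of the loss is real in the softmax model. The question has one version for each solution concept of PSDM. How close can deployed sets come to being a best response to the data they generate? How close can an efficient algorithm come to OPT?

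We answer both.

- **A sharp threshold for stability.** Online greedy retraining, with one sample per deployment, produces a $(1-\exp(-e^{-\lambda}))$-stable lottery over sets. Its additive error tends to zero, and its factor does not decay with $k$. Lotteries with a larger factor need not exist (Section 4).
- **A sharp threshold for optimality.** We determine the best polynomial-time ratio at every constant strength of promotion $a$ and suppression $b$. It remains $1-1/e$ up to $a+b=\ln\frac e{e-1}\approx0.459$. It then decays exponentially in $a$, but eventually only as $1/b$. The same algorithm replaces the penalty of PSDM by an arbitrarily small constant (Section 5).
- **Separations.** Greedy retraining misses the second threshold. So does every efficient algorithm when the weights obey the same bounds but depend arbitrarily on the set (Section 6).

## 2 Related work

**Performative stability.** Perdomo et al. (2020) introduced stable and optimal models. Farina & Perdomo (2026) show that no-regret learning gives stable mixtures with no sensitivity assumption. This does not settle the question for sets: a learner over sets must randomize, and the data react to the realized draw. Algorithm 1 is the online greedy method of Streeter & Golovin (2008). The factor $1-e^{-\beta}$ for greedy with $\beta$-approximate steps is classical (Hochbaum & Pathria, 1998). Our exchange step follows the proof that differential privacy implies generalization in expectation (Bassily et al., 2016). What is new is the guarantee under feedback and the matching impossibility.

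**Objectives close to submodular.** Guarantees for weakly submodular, approximately submodular and submodular-plus-supermodular functions deteriorate as soon as submodularity fails (Das & Kempe, 2011; Horel & Singer, 2016; Bai & Bilmes, 2018). The bound of PSDM does too. Our ratio stays at $1-1/e$ over an interval of feedback strengths.

**Relaxations and rounding.** Section 5 uses several known tools:

- sampling from an unknown optimum (Arora et al., 1999; Barman, 2015);
- conditioning a lifted relaxation (Barak et al., 2011);
- the inequalities of Wolsey (1982), analyzed with exponential clocks (Vondrák, 2007);
- the approximate-or-separate method (Buchbinder et al., 2025).

We apply the clock argument to each level of utility separately. This shows that the submodular loss and the feedback loss fall on different parts of the objective.

Table 1 compares the results.

Table 1: Guarantees in the softmax model, up to arbitrarily small errors.

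| Source | Goal | Guarantee | Matching bound |
|---|---|---|---|
| PSDM | Stability | $1-1/e$, if retraining stops | None given |
| PSDM | Optimality | $(1-1/e)(\mathrm{OPT}-2k\rho)$, if retraining stops | None given |
| Section 4 | Stable lottery | $1-\exp(-e^{-\lambda})$ | Unconditional |
| Section 5 | Optimality | $\alpha_{\rm opt}(a,b)\,\mathrm{OPT}$ | Conditional |

## 3 Preliminaries

**Notation.** Let $V$ be a set of $n\ge k$ items. A set is feasible if it has at most $k$ items. We identify sets with their indicator vectors and write $\Delta_ic(A)=c(A\cup\{i\})-c(A)$. Put $|x|=\sum_ix_i$ and

$$\Sigma=\{x\in\mathbb R^V_{\ge0}:|x|\le k\},\qquad P=\Sigma\cap[0,1]^V.$$

The multilinear extension $\tilde c(x)$ is the mean of $c$ on a set that contains each $i$ independently with probability $x_i$. If $c$ is normalized, monotone and submodular, then $\tilde c$ is monotone and $\tilde c(tx)\ge t\tilde c(x)$ for $t\in[0,1]$ (Vondrák, 2007).

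**The softmax model.** There are $m$ topics. Topic $j$ has a normalized monotone submodular utility $c_j:2^V\to[0,1]$, and $f(S,\xi)=\sum_j\xi_jc_j(S)$. Deploying $x$ generates

$$\xi=\operatorname{softmax}(\theta+Bx+\sigma\zeta),\qquad\zeta\sim\mathcal N(0,I_m).$$

With $p_j(x)=\mathbb E\,\xi_j$, we have $G(S;T)=\sum_jp_j(T)c_j(S)$. A *coverage instance* has $c_j(S)=1-\prod_{i\in S}(1-a_{ij})$ with $a_{ij}\in[0,1]$. This is the model of PSDM, with their feedback strength $\gamma$ absorbed into $B$.

**Measures of feedback.** The *total shift* is $\Gamma=k\max_{j,j',i}|B_{ji}-B_{j'i}|$. Proposition D.1 of PSDM gives $2k\rho=\Gamma/2$. We use two finer measures.

Call feasible sets $S,T$ *neighbors* if $|S\setminus T|\le1$ and $|T\setminus S|\le1$. An instance is *$\lambda$-sensitive* if

$$p_j(S)\ge e^{-\lambda}p_j(T)\quad\text{for all }j\text{ and all neighbors }S,T.$$

It is *$(a,b)$-bounded* if

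$$e^{-b|S|/k}\le p_j(S)/p_j(\emptyset)\le e^a\quad\text{for all }j\text{ and all feasible }S.$$

Every instance is $(2\Gamma/k)$-sensitive and $(\Gamma,\Gamma)$-bounded.

**Computation.** Utilities are given by value oracles. All data are rationals of polynomial length, and $\|\theta\|_\infty$ is polynomially bounded. Section 4 uses only samples of $\xi$. Section 5 is given $\theta$, $B$ and $\sigma$.

## 4 The Price of Stability

Stable sets can fail to exist (PSDM, Proposition 4.3), so we allow the platform to rotate among sets. Appendix A contains the proofs for this section.

### 4.1 Stable Lotteries by Randomized Retraining

**Definition 4.1** (Stable lottery). A distribution $\mu$ on feasible sets is $(\alpha,\varepsilon)$-stable if

$$\mathbb E_{T\sim\mu}F(T)\ge\alpha\max_{|S|\le k}\mathbb E_{T\sim\mu}G(S;T)-\varepsilon.$$

For a point mass this is Definition 4.1 of PSDM. For $\alpha=1$ it is the mixed stability of Farina & Perdomo (2026). Define

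$$\alpha_{\rm st}(\lambda)=1-\exp(-e^{-\lambda}).$$

**Algorithm 1** (Online greedy retraining). Keep one exponential-weights learner over $V$ for each slot $\ell=1,\dots,k$. In each round $s=1,\dots,N$:

1. Each learner independently draws an item $i_{s,\ell}$ from its current distribution $q_{s,\ell}$. Let $T_{s,\ell}=\{i_{s,1},\dots,i_{s,\ell}\}$.
2. Deploy $T_s=T_{s,k}$ and observe one sample $\xi_s\sim\mathcal D(T_s)$.
3. Give learner $\ell$ the rewards $g_{s,\ell}(i)=\Delta_if(T_{s,\ell-1},\xi_s)$ for all $i\in V$.

**Theorem 4.1** (Stability at every budget). *On a $\lambda$-sensitive instance, $N=O(k^2\varepsilon^{-2}\log(n/\delta))$ rounds suffice for the empirical distribution of $T_1,\dots,T_N$ to be $(\alpha_{\rm st}(\lambda),\varepsilon)$-stable with probability at least $1-\delta$.*

The whole set may change a weight by a factor $e^{k\lambda}$. Each learner, however, sees the effect of the other slots in its rewards and adapts to it. It pays only for the effect of its own draw.

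**Remark 4.1.** The average deployed value is then at least $\alpha_{\rm st}\max_S\min_TG(S;T)-\varepsilon$. By Lemma 5.1 of PSDM, this is at least $\alpha_{\rm st}(\mathrm{OPT}-2k\rho)-\varepsilon$, with no termination hypothesis. If some optimal set $O$ has $G(O;T)\ge F(O)$ for all $T$, the term $2k\rho$ disappears.

### 4.2 No Lottery Does Better

**Theorem 4.2** (Matching impossibility). *Fix $\lambda>0$, $\sigma\ge0$ and $\eta>0$. For all large $k$ there is a $\lambda$-sensitive coverage instance in which every lottery $\mu$ satisfies*

$$\mathbb E_\mu F(T)\le\alpha_{\rm st}(\lambda)+\eta,\qquad\max_{|S|\le k}\mathbb E_\mu G(S;T)\ge1-\eta.$$

*Hence $(\alpha,\varepsilon)$-stable lotteries need not exist when $\alpha-\varepsilon>\alpha_{\rm st}(\lambda)$.*

No computational assumption is involved. At $\lambda=0$ an optimal set is exactly stable, so the threshold for existence is discontinuous there.

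## 5 The Price of Optimality

We now compete with OPT itself. Appendix B contains the proofs for this section.

### 5.1 The Approximation Threshold

For $a,b>0$, define

$$\alpha_{\rm opt}(a,b)=\begin{cases}\min\{1-1/e,\ e^{-a-b}\},&b\le1,\\[2pt] e^{-a}/(eb),&b\ge1.\end{cases}$$

**Theorem 5.1** (Approximation). *Fix $a,b,\Gamma,\sigma$ and $\varepsilon\in(0,1)$. On $(a,b)$-bounded instances of total shift at most $\Gamma$, a randomized polynomial-time algorithm finds a feasible $S$ with either one of the following guarantees:*

1. $\mathbb EF(S)\ge(\alpha_{\rm opt}(a,b)-\varepsilon)\,\mathrm{OPT}$;
2. $\mathbb EF(S)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon$.

For hardness we assume *randomized Almost-ETH*: for no $\nu>0$ does 3SAT on $N$ variables have a randomized algorithm with running time $O(2^{N^{1-\nu}})$.

**Theorem 5.2** (Matching hardness). *Fix $a,b,\varepsilon>0$ and $\sigma\ge0$. Under randomized Almost-ETH, no polynomial-time algorithm has expected ratio $\alpha_{\rm opt}(a,b)+\varepsilon$ on $(a,b)$-bounded coverage instances with $\Gamma\le a+b$.*

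### 5.2 A Relaxation That Predicts Its Own Feedback

The algorithm uses the following properties of softmax weights.

**Lemma 5.1** (Geometry of the weights). *Let $\Lambda=\max\{1,2\Gamma e^{\Gamma+5\sigma^2}\}$. Each $\log p_j$ is concave. One can compute rational positive semidefinite quadratic forms $\|\cdot\|_j^2$ such that, for $x,y\in\Sigma$ and $i\in V$,*

$$|\log p_j(x)-\log p_j(y)|\le\|x-y\|_j,\qquad\|\mathbf 1_i\|_j\le\Lambda/k.$$

*Moreover, $p_j(x)$ can be estimated to any fixed relative accuracy in randomized polynomial time.*

Set $\delta=\varepsilon/(20e^{a+b})$, $r=\lceil2\Lambda^2/\delta^2\rceil$ and $K=\lceil1/\delta\rceil$. A *sketch* is a vector $\frac kr(\mathbf 1_{i_1}+\dots+\mathbf 1_{i_r})\in\Sigma$, where each index is an item or a blank that contributes zero. The set $Z$ of sketches has size at most $(n+1)^r$.

For $z\in Z$, let $\bar w_j(z)$ be $p_j(z)$ clipped to the interval $[e^{-b}p_j(0),e^ap_j(0)]$. Compute rationals $w_j(z)\in[e^{-\delta}\bar w_j(z),\bar w_j(z)]$.

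The variables of the relaxation are a distribution $\pi$ of $(U_1,\dots,U_{K+1})\in Z^{K+1}$ and numbers $v_{j,u}\ge0$ for $u\in Z^K$. Write $\pi(u)=\sum_z\pi(u,z)$ and $y_u=\sum_z\pi(u,z)z$. The constraints are linear:

$$y_{u,i}\le\pi(u)\quad\text{for all }u\in Z^K,\ i\in V;\tag{2}$$

$$\mathbb E_\pi\big[\mathbf 1\{U_{1:s-1}=u\}\,(\|U_{K+1}-U_s\|_j^2-\delta^2)\big]\le0\quad\text{for all }j,\ 1\le s\le K,\ u\in Z^{s-1};\tag{3}$$

$$v_{j,u}\le\pi(u)c_j(A)+\sum_iy_{u,i}\,\Delta_ic_j(A)\quad\text{for all }j,\ u\in Z^K,\ A\subseteq V.\tag{4}$$

Define the random variables

$$X_s=\mathbb E[U_{K+1}\mid U_{1:s}]\in P,\qquad Y_j=v_{j,U_{1:K}}/\pi(U_{1:K}).$$

The objective, which is linear in $v$, is

$$J=\frac1K\sum_{s=1}^K\sum_j\mathbb E[w_j(U_s)Y_j].$$

Here $Y_j$ is the utility claimed for topic $j$, and each sketch is a prediction of the weights. Constraint (3) requires every new prediction to be accurate, whatever the earlier ones were.

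**Algorithm 2** (Condition, scale and round). Let $t=\min\{1,1/b\}$ for guarantee 1, and $t=1$ for guarantee 2.

1. If $k<48\Lambda^2/\delta^3$, estimate $F$ on all feasible sets and return the best.
2. Solve the relaxation, checking (4) by the random tests of Appendix B.3.
3. Draw $s$ uniformly from $\{1,\dots,K\}$ and draw $U_{1:s}$ from $\pi$.
4. Include each item $i$ independently with probability $(1-\frac\delta{2\Lambda})\,tX_{s,i}$. Return this set if it is feasible, and $\emptyset$ otherwise.

To see why this works, take $t=1$ and fix a topic $j$ and a level $h$. Suppose that $Y_j>h$ has conditional probability $M$. Rounding recovers $1-e^{-M}$ of that level. If $M$ is small, this loses almost nothing, so we can afford the worst weight. If $M$ is large, then for most $s$ it was already large before the last prediction. That prediction is then accurate, and we lose only the factor $1-1/e$.

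## 6 Limits of Retraining and of Unstructured Feedback

For small $a$ and $b$, Theorem 5.1 gives the ratio $1-1/e$. The next two results, proved in Appendix C, show that this depends on both the algorithm and the model.

**Proposition 6.1** (Greedy retraining pays both losses). *For all $a,b,\varepsilon>0$ there is an $(a,b)$-bounded coverage instance with $\Gamma\le a$ on which greedy returns the same set $S$ under every deployment, and $F(S)\le((1-1/e)e^{-a}+\varepsilon)\,\mathrm{OPT}$.*

The certificate of PSDM accepts this set with gap zero.

**Proposition 6.2** (Bounded weights are not enough). *Fix $a,b,\varepsilon>0$. Allow arbitrary $(a,b)$-bounded weights $p_j(S)$, given by an oracle. For large $k$ and $n=k^2$, no algorithm making $2^{k/2}$ queries has expected ratio $(1-1/e)e^{-a}+\varepsilon$, even with two topics.*

## 7 Conclusion

Softmax feedback has two different prices. Stability pays for the influence of one item, and its factor does not deteriorate with the budget. Optimality pays for the influence of the whole set, but only above a positive threshold.

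Both results concern cardinality constraints. The instance in Theorem 4.2 has exponentially many topics. Algorithm 2 needs the model parameters and a constant $\Gamma$, and the exponent $O(\Lambda^2/\delta^3)$ in its running time makes it impractical. We report no experiments. General matroids, and a fast algorithm with the same ratio, remain open.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Put $\beta=e^{-\lambda}$, and write $\operatorname{avg}$ for the average over rounds.

*Exchanging one draw.* Fix $s$ and $\ell$. Condition on the earlier rounds and on the draws of all other slots in round $s$. Let $T^i$ be the set deployed if slot $\ell$ draws $i$, and put

$$D(i,i')=\sum_jp_j(T^{i'})\,\Delta_ic_j(T_{s,\ell-1}).$$

The sets $T^i$ and $T^{i'}$ are neighbors, and all marginals are nonnegative. Hence $D(i,i)\ge\beta D(i,i')$. With $q=q_{s,\ell}$,

$$\mathbb E\,g_{s,\ell}(i_{s,\ell})=\sum_iq(i)D(i,i)\ge\beta\sum_{i,i'}q(i)q(i')D(i,i')=\beta\,\mathbb E\langle q,g_{s,\ell}\rangle.$$

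So the variables $g_{s,\ell}(i_{s,\ell})-\beta\langle q_{s,\ell},g_{s,\ell}\rangle\in[-1,1]$ have nonnegative means given the earlier rounds.

*Regret.* On every sequence of rewards in $[0,1]$, exponential weights satisfies

$$\operatorname{avg}\langle q_{s,\ell},g_{s,\ell}\rangle\ge\max_i\operatorname{avg}g_{s,\ell}(i)-\sqrt{\ln n/(2N)}$$

(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Combine this with Azuma's inequality. With probability $1-\delta/2$, for all $\ell$,

$$\operatorname{avg}g_{s,\ell}(i_{s,\ell})\ge\beta\max_i\operatorname{avg}g_{s,\ell}(i)-\frac\varepsilon{2k}.$$

*The greedy recursion.* Let $L_\ell=\operatorname{avg}f(T_{s,\ell},\xi_s)$ and $L^*=\max_{|S|\le k}\operatorname{avg}f(S,\xi_s)$. By monotonicity and submodularity, $\max_i\operatorname{avg}g_{s,\ell}(i)\ge(L^*-L_{\ell-1})/k$. Therefore

$$L^*-L_\ell\le(1-\beta/k)(L^*-L_{\ell-1})+\frac\varepsilon{2k}.$$

Since $L_0=0$, we get $L_k\ge(1-e^{-\beta})L^*-\varepsilon/2$.

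*Passing to expectations.* Apply Azuma's inequality to $f(T_s,\xi_s)-F(T_s)$, and to $f(S,\xi_s)-G(S;T_s)$ for each of the at most $(n+1)^k$ feasible sets $S$. With probability $1-\delta/2$, all their averages are at most $\varepsilon/4$ in absolute value. The theorem follows. ∎

### A.2 Proof of Theorem 4.2

*Construction.* First let $\sigma=0$. Fix a small $\nu\in(0,\lambda/4)$ and put $\beta=e^{-\lambda+4\nu}$. Partition $V$ into $k^2$ blocks $V_1,\dots,V_{k^2}$ of $k$ items each. A topic is a tuple $j=(j_1,\dots,j_{k^2})$ with $j_\ell\in V_\ell\cup\{\bot\}$. An item covers $j$ fully if it occurs in the tuple, and otherwise not at all.

For a deployed set $T$, let $t_\ell=|T\cap V_\ell|$. Give coordinate $\ell$ the weight

$$\frac1k\beta^{\mathbf 1\{i\in T\}}\ \text{ if }j_\ell=i\in V_\ell,\qquad e^{\nu(t_\ell-\sqrt k)}\ \text{ if }j_\ell=\bot.$$

The logit of $j$ is the sum of the logarithms of its coordinate weights. It is affine in $\mathbf 1_T$, so this is a softmax instance. Under $p(T)$ the coordinates are independent, and coordinate $\ell$ has normalizer

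$$C(t_\ell)=1-(1-\beta)t_\ell/k+e^{\nu(t_\ell-\sqrt k)}.$$

*Sensitivity.* We pass to a neighbor by at most one removal and one insertion. A removal multiplies the unnormalized weight of a topic by at least $e^{-\nu}$, and an insertion multiplies it by at least $\beta$.

In either step, the affine part of $C$ is at least $\beta$ and changes by at most $1/k$. The exponential part changes by a factor $e^{\pm\nu}$. So for large $k$, each step multiplies the normalizer by at most $e^\nu$. Altogether $p_j$ is multiplied by at least $\beta e^{-3\nu}=e^{-\lambda+\nu}$.

*Every deployed set has small value.* We have

$$F(T)=1-\prod_\ell(1-h_\ell),\qquad h_\ell=\frac{\beta t_\ell}{kC(t_\ell)}.$$

Over blocks with $t_\ell>2\sqrt k$, the $h_\ell$ sum to at most $e^{-\nu\sqrt k}$. Every other block has $h_\ell\le\beta t_\ell/(k-2\sqrt k)$. These terms are each $O(k^{-1/2})$, and they sum to at most $\beta+o(1)$. Thus $F(T)\le1-e^{-\beta}+o(1)$, uniformly over feasible $T$.

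*Some fixed block has large value.* If $T$ misses $V_\ell$, then $G(V_\ell;T)=1/(1+e^{-\nu\sqrt k})$. Every feasible $T$ misses at least a $1-1/k$ fraction of the blocks. Averaging over blocks gives $\max_\ell\mathbb E_\mu G(V_\ell;T)\ge1-o(1)$ for every $\mu$. Take $\nu$ small and then $k$ large.

*Noise.* For $\sigma>0$, replace each topic by $L$ copies. By symmetry, the copies have equal expected weights. By the law of large numbers and bounded convergence, their total expected weight tends to the noiseless weight as $L\to\infty$. There are finitely many sets and original topics, and the estimates above have slack. So they persist for large $L$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

The product of $\xi_j$ and the Gaussian density is log-concave in $(x,\zeta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log p_j$ is concave.

Let $\bar\xi=\operatorname{softmax}(\theta+Bx)$. Then $\xi_j=\bar\xi_j/\sum_{j'}\bar\xi_{j'}e^{\sigma(\zeta_{j'}-\zeta_j)}$. Two applications of Jensen's inequality give

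$$\mathbb E\xi_j\ge e^{-\sigma^2}\bar\xi_j,\qquad\xi_j\le\bar\xi_j\exp(\sigma\langle\mathbf 1_j-\bar\xi,\zeta\rangle).$$

Since $\|\mathbf 1_j-\bar\xi\|_2^2\le2$, the second bound gives $\mathbb E\xi_j\xi_{j'}\le e^{4\sigma^2}\bar\xi_j\bar\xi_{j'}$. In particular $\mathbb E\xi_j^2\le e^{6\sigma^2}p_j(x)^2$, so sampling estimates $p_j(x)$ to relative accuracy.

Writing $B_j$ for row $j$ of $B$, differentiation gives

$$\nabla\log p_j(x)=\sum_{j'}\omega_{jj'}(B_j-B_{j'}),\qquad\omega_{jj'}=\frac{\mathbb E\xi_j\xi_{j'}}{\mathbb E\xi_j}\le e^{5\sigma^2}\bar\xi_{j'},\qquad\sum_{j'}\omega_{jj'}=1.\tag{5}$$

Let $q=\operatorname{softmax}(\theta)$ and $C=e^{\Gamma+5\sigma^2}$. On $\Sigma$ we have $\bar\xi\le e^\Gamma q$, so $\omega_{jj'}\le Cq_{j'}$. Choose rationals $\hat q_{j'}\in[C^2q_{j'},4C^2q_{j'}]$ and set

$$\|y\|_j^2=\sum_{j'}\hat q_{j'}\langle B_j-B_{j'},y\rangle^2.$$

By Cauchy–Schwarz, $|\langle\nabla\log p_j(x),y\rangle|\le\|y\|_j$ on $\Sigma$. Integrating along a segment gives the Lipschitz bound. Finally, $\|\mathbf 1_i\|_j\le2C\Gamma/k$. ∎

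### B.2 Rounding under Feedback

A topic may be covered with tiny probability. We therefore need the weights to concentrate even under the distribution biased by its utility.

**Lemma B.1** (Rounding). *Let $k\ge48\Lambda^2/\delta^3$, $x\in P$ and $y=(1-\frac\delta{2\Lambda})x$. Let $T$ contain each $i$ independently with probability $y_i$. Put $S=T$ if $|T|\le k$, and $S=\emptyset$ otherwise. Then*

$$\mathbb EF(S)\ge(1-3\delta)\sum_jp_j(x)\tilde c_j(x).$$

*Proof.* Fix $j$, write $c=c_j$, and let

$$Q=\mathbb E[c(T)(\mathbf 1_T-y)(\mathbf 1_T-y)^\top].$$

This matrix is positive semidefinite. For $i\ne i'$, the entry $Q_{ii'}$ is $y_i(1-y_i)y_{i'}(1-y_{i'})$ times an expected second difference of $c$. It is therefore nonpositive. Since $\mathbf 1^\top Q\mathbf 1\ge0$, we get $\sum_{i,i'}|Q_{ii'}|\le2\operatorname{tr}Q$.

Submodularity gives $\sum_{i\in T}(c(T)-c(T\setminus i))\le c(T)$. Hence

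$$\mathbb E[c(T)|T|]=\sum_iy_i\,\mathbb Ec(T\setminus i)+\mathbb E\sum_{i\in T}(c(T)-c(T\setminus i))\le(k+1)\tilde c(y).$$

Also $\|\mathbf 1_T-y\|_2^2\le|T|+k$. So $\operatorname{tr}Q\le(2k+1)\tilde c(y)$ and $\sum_{i,i'}|Q_{ii'}|\le6k\tilde c(y)$. It follows that

$$\mathbb E[c(T)\|\mathbf 1_T-y\|_j^2]\le\frac{6\Lambda^2}k\tilde c(y),\qquad\mathbb E[c(T)(|T|-|y|)^2]\le6k\tilde c(y).$$

The event $|T|>k$ forces $|T|-|y|>k\delta/(2\Lambda)$. By Markov's inequality, this event and the event $\|\mathbf 1_T-y\|_j>\delta/2$ each carry at most a fraction $24\Lambda^2/(k\delta^2)\le\delta/2$ of $\mathbb Ec(T)$.

Outside these events, $S=T$ and $\|\mathbf 1_S-x\|_j\le\delta$, because $\|x-y\|_j\le\delta/2$. Thus

$$\mathbb E[p_j(S)c(S)]\ge e^{-\delta}(1-\delta)p_j(x)\tilde c(y).$$

Use $\tilde c(y)\ge(1-\delta)\tilde c(x)$ and sum over $j$. ∎

### B.3 Solving the Relaxation

**Lemma B.2** (Feasibility). *The relaxation has a solution with $J\ge e^{-2\delta}\mathrm{OPT}$.*

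*Proof.* Pad an optimal set $O$ to size $k$ with blanks. Let $U_1,\dots,U_{K+1}$ be independent sketches, each formed from $r$ independent uniform draws from the padded set. Then $\mathbb EU_s=\mathbf 1_O$ and $\mathbb E\|U_s-\mathbf 1_O\|_j^2\le\Lambda^2/r\le\delta^2/2$. This gives (2) and (3). Setting $Y_j=c_j(O)$ satisfies (4), by monotonicity and submodularity.

The value $p_j(O)$ lies in the clipping interval, so $w_j(U_s)\ge p_j(O)\exp(-\delta-\|U_s-\mathbf 1_O\|_j)$. By Jensen's inequality, its mean is at least $e^{-2\delta}p_j(O)$. ∎

*The tests.* Consider a point $(\pi,v)$ that satisfies (2), (3) and the case $A=V$ of (4). Then $0\le Y_j\le c_j(V)$. Fix a topic $j$ and a prefix $u\in Z^s$ of positive probability, with $1\le s\le K$.

Conditionally on $U_{1:s}=u$, list the outcomes of $U_{1:K}$ in increasing order of $Y_j$. Lay them along $[0,1]$ as intervals whose lengths are their conditional probabilities. Then $X_K$ and $Y_j$ become step functions $x(\tau)$ and $Y(\tau)$. The function $Y$ is nondecreasing, and $\int_0^1x=X_s$.

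Let $A_\tau$ contain each $i$ independently with probability $1-\exp(-t\int_0^\tau x_i)$. The test for $(j,u)$ draws $\tau$ uniformly, draws $A_\tau$, and checks that

$$Y(\tau)\le c_j(A_\tau)+\sum_ix_i(\tau)\Delta_ic_j(A_\tau).\tag{6}$$

A failure exhibits a violated constraint (4). Call the point *sound* if every test fails with probability at most $\eta=\delta/(ne^{a+b})$.

**Lemma B.3** (Finding a sound point). *In polynomial time, with probability at least $1-\delta$, one can compute the weights $w_j$ and a sound point with $J\ge e^{-3\delta}\mathrm{OPT}$.*

*Proof.* Let $W_0=\max_i\sum_jw_j(0)c_j(\{i\})$. Subadditivity gives $e^{-b}W_0\le\mathrm{OPT}\le ke^{a+\delta}W_0$, and we may assume $W_0>0$. So a geometric grid of ratio $e^\delta$ and polynomial size contains a target $W\in[e^{-3\delta}\mathrm{OPT},e^{-2\delta}\mathrm{OPT}]$.

For each target in the grid, run the ellipsoid method on the relaxation with the added constraint $J\ge W$. At each query point, first check the polynomially many explicit constraints, including (4) for $A=V$. Then repeat every test polynomially many times. Return a violated constraint if one is found. Otherwise accept the point and end this run.

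Given a separation oracle, the ellipsoid method finds a point of a nonempty rational polytope in time polynomial in the dimension and the encoding length of one constraint (Grötschel et al., 1988, Theorem 6.4.1). All our cuts are valid. By Lemma B.2, the run for the target identified above must therefore accept a point. Keep the accepted point with the largest $J$.

A point that is not sound survives $L$ repetitions with probability at most $(1-\eta)^L$. A union bound over all queries and all weight estimates finishes the proof. ∎

**Lemma B.4** (Rounding loss by level). *At a sound point, for all $j$ and $s$, almost surely*

$$\tilde c_j(tX_s)\ge\int_0^1\big(1-e^{-tM_s(h)}\big)\,dh-\eta c_j(V),\qquad M_s(h)=\Pr[Y_j>h\mid U_{1:s}].$$

*Proof.* Fix the prefix and let $\phi(\tau)=\mathbb Ec_j(A_\tau)$. Let $\psi(\tau)$ be the probability that (6) fails at $\tau$, so $\int_0^1\psi\le\eta$. An item outside $A_\tau$ enters at rate $tx_i(\tau)$. Hence, away from breakpoints,

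$$\phi'(\tau)=t\,\mathbb E\sum_ix_i(\tau)\Delta_ic_j(A_\tau)\ge t\big(Y(\tau)-\phi(\tau)-\psi(\tau)c_j(V)\big).$$

Since $\phi(0)=0$, integration gives

$$\phi(1)\ge\int_0^1te^{-t(1-\tau)}Y(\tau)\,d\tau-\eta c_j(V).$$

The set $\{\tau:Y(\tau)>h\}$ is a final interval of length $M_s(h)$. The kernel $te^{-t(1-\tau)}$ integrates to $1-e^{-tM_s(h)}$ over it. Integrate over $h$, and note that $\phi(1)\le\tilde c_j(tX_s)$ by monotonicity. ∎

### B.4 Proof of Theorem 5.1

If $k<48\Lambda^2/\delta^3$, step 1 takes polynomial time and has expected value at least $(1-\varepsilon)\mathrm{OPT}$. Otherwise fix a point from Lemma B.3, and put

$$\Psi=\frac1K\sum_{s=1}^K\sum_j\mathbb E[p_j(tX_s)\tilde c_j(tX_s)].$$

By Lemma B.1, the output has expected value at least $(1-3\delta)\Psi$ given this point.

*Step 1: two bounds on the true weight.* Fix $j$ and let $d_s=\|X_s-U_s\|_j$. By (3) and Jensen's inequality,

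$$\mathbb E[d_s\mid U_{1:s-1}]\le\delta.\tag{7}$$

The polytope $P$ is the convex hull of the feasible sets. Log-concavity therefore gives $p_j(x)\ge e^{-b|x|/k}p_j(0)$ on $P$. Since $p_j(0)\ge e^{-a}w_j(U_s)$, we obtain

$$p_j(tX_s)\ge e^{-a-bt}w_j(U_s).$$

Next, $p_j(X_s)\ge e^{-d_s}w_j(U_s)$. If $p_j(U_s)$ was clipped upward, this follows from $p_j(X_s)\ge e^{-b}p_j(0)$. Otherwise it follows from Lemma 5.1. Log-concavity also gives $p_j(tX_s)\ge p_j(0)^{1-t}p_j(X_s)^t$. Combining these bounds,

$$p_j(tX_s)\ge\kappa_sw_j(U_s),\qquad\kappa_s=\max\{e^{-a(1-t)-d_s},\,e^{-a-bt}\}\le1.\tag{8}$$

*Step 2: each level pays one loss.* Put $\alpha_1=e^{-a(1-t)}(1-e^{-t})$ and $\alpha_2=te^{-a-bt}$. For $M\in[0,1]$, we have both $1-e^{-tM}\ge(1-e^{-t})M$ and $1-e^{-tM}\ge tM-M^2/2$. Hence

$$\kappa_s(1-e^{-tM})\ge\max\{\alpha_1M-d_sM,\ \alpha_2M-M^2/2\}.\tag{9}$$

For $t=\min\{1,1/b\}$ we have $\min\{\alpha_1,\alpha_2\}=\alpha_{\rm opt}$. This is immediate when $b\le1$. When $b>1$, the bound $1-e^{-t}\ge te^{-t}\ge te^{-bt}$ gives $\alpha_1\ge\alpha_2=e^{-a}/(eb)$.

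*Step 3: the error is small at a random depth.* Fix $h$. The sequence $M_s=M_s(h)$ is a martingale in $[0,1]$, with $M_0=\Pr[Y_j>h]$. Considering the cases $M_s\le2M_{s-1}$ and $M_s>2M_{s-1}$ separately gives

$$\min\{d_sM_s,\ M_s^2/2\}\le2d_sM_{s-1}+2(M_s-M_{s-1})^2.$$

By (7), $\mathbb E[d_sM_{s-1}]\le\delta M_0$. Martingale increments are orthogonal, so $\sum_s\mathbb E(M_s-M_{s-1})^2\le\mathbb EM_K^2\le M_0$. Therefore

$$\frac1K\sum_s\mathbb E\min\{d_sM_s,\ M_s^2/2\}\le4\delta\Pr[Y_j>h].\tag{10}$$

The error is proportional to the probability of the level. This is what makes the final guarantee multiplicative.

*Step 4: summing.* We have $\int_0^1\mathbb E[w_j(U_s)M_s(h)]\,dh=\mathbb E[w_j(U_s)Y_j]$ and $w_j\le e^ap_j(0)$. So Lemma B.4 and (8)–(10) give

$$\Psi\ge\alpha_{\rm opt}J-4\delta e^a\sum_jp_j(0)\,\mathbb EY_j-\eta e^a\sum_jp_j(0)c_j(V).$$

Since $w_j\ge e^{-b-\delta}p_j(0)$, the first sum is at most $2e^bJ$. By subadditivity, the second is at most $e^b\sum_iF(\{i\})\le ne^b\,\mathrm{OPT}$. Thus

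$$\Psi\ge(\alpha_{\rm opt}-8\delta e^{a+b})J-\delta\,\mathrm{OPT}.$$

We may assume $\alpha_{\rm opt}>\varepsilon$, so the coefficient of $J$ is positive. Now use $J\ge(1-3\delta)\mathrm{OPT}$, the rounding factor $1-3\delta$, and the success probability $1-\delta$. We obtain

$$\mathbb EF(S)\ge(\alpha_{\rm opt}-16\delta e^{a+b})\,\mathrm{OPT},$$

which proves guarantee 1.

For guarantee 2, take $t=1$ and use only the first branch of (9), where $\alpha_1=1-1/e$. Since $\int_0^1d_sM_s(h)\,dh\le d_s$ and $\sum_jp_j(0)=1$, inequality (7) gives

$$\Psi\ge(1-1/e)J-e^a\delta-\delta\,\mathrm{OPT}.$$

As $\mathrm{OPT}\le1$, the total additive loss is at most $(e^a+8)\delta\le\varepsilon$. ∎

### B.5 Proof of Theorem 5.2

Note that $\alpha_{\rm opt}=\min\{1-1/e,\ e^{-a}\max_{0\le t\le1}te^{-bt}\}$. We treat the two terms in turn.

With $B=0$ and $\theta=0$, the problem contains maximum coverage. Approximating it within $1-1/e+\varepsilon$ is NP-hard (Feige, 1998), and our hypothesis implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

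For the second term we use Theorem 1 of Manurangsi (2026). Under Almost-ETH, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $2^{-\sqrt{\log n}}$. The reduction is deterministic, so the randomized hypothesis excludes randomized algorithms. Bounded $k$ can be solved by enumeration, so we may assume that $k$ exceeds any given constant.

*Construction.* Choose positive rationals $a'<a$ and $b'<b$ close to $a$ and $b$. The items are the vertices. Each vertex $j$ is also a topic, with $c_j(S)=\mathbf 1\{j\in S\}$ and $\theta_j=-\lceil2\ln n\rceil$. Put $B_{ji}=a'/k$ if $i$ lies in the closed neighborhood $N[j]$, and $B_{ji}=-b'/k$ otherwise. Add a topic $0$ with zero utility, $\theta_0=0$ and $B_0=0$. Then $\Gamma\le a'+b'$.

On $\Sigma$ we have $\sum_{j\ne0}\bar\xi_j=O(1/n)$. By (5), every topic satisfies

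$$\log\frac{p_j(S)}{p_j(\emptyset)}=(B\mathbf 1_S)_j+O\!\left(\frac{|S|}{kn}\right).$$

So the instance is $(a,b)$-bounded for large $n$.

*The gap.* By symmetry, all vertex topics have the same weight $p$ at $\emptyset$. With $t=|S|/k$ and $\nu_j=|S\cap N[j]|/k$,

$$F(S)=(1+O(1/n))\,p\sum_{j\in S}e^{-b't+(a'+b')\nu_j}.$$

A $k$-clique has value $(1+O(1/n))\,pke^{a'}$. If $S$ spans at most $\eta k^2/2$ edges, then $\sum_{j\in S}\nu_j\le1+\eta k$. Convexity gives $e^{(a'+b')\nu}\le1+e^{a'+b'}\nu$ on $[0,1]$. So such a set has

$$F(S)\le(1+O(1/n))\,pk\Big(\max_{0\le t\le1}te^{-b't}+e^{a'+b'}(\eta+1/k)\Big).$$

Suppose an algorithm has expected ratio $e^{-a}\max_tte^{-bt}+\varepsilon$. With probability at least $\varepsilon/2$, its ratio is at least $e^{-a}\max_tte^{-bt}+\varepsilon/2$. Take $a',b'$ close enough to $a,b$, a small constant $\eta$, and large $k$. On a graph with a $k$-clique, such an output spans more than $\eta k^2/2$ edges. In the other case no feasible set does. Repeating the algorithm and counting edges distinguishes the two cases. ∎

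## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

We add feedback to the usual tight example for greedy. Take $\sigma=0$, topics $1,\dots,k$ with equal base logits, and a topic $0$ with zero utility and a large base logit. Item $o_j$ covers topic $j$ fully. Each of $k$ further items covers every topic $j\ge1$ with strength $z=1/k+1/k^2$.

Each deployed $o_j$ adds $a/k$ to the logits of all topics $1,\dots,k$, and there is no other feedback. When the base logit of topic $0$ is large, the instance is $(a,b)$-bounded.

Every frozen objective is a positive multiple of $\sum_{j\ge1}c_j$. After $\ell$ of the further items have been chosen, another one gains $kz(1-z)^\ell$, while an item $o_j$ gains only $(1-z)^\ell$. So greedy always selects the further items.

As the base logit of topic $0$ grows, the ratio of their value to $F(\{o_1,\dots,o_k\})$ tends to $(1-(1-z)^k)e^{-a}$. This tends to $(1-1/e)e^{-a}$ as $k\to\infty$. ∎

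### C.2 Proof of Proposition 6.2

We hide a set as in Nemhauser & Wolsey (1978), and use it in both the utility and the feedback. Let $O$ be a uniformly random $k$-subset of $V$, and fix a small $\eta>0$. Let $\chi(s)=e^{-s}$ on $[0,\eta]$ and $\chi(s)=e^{-\eta}(1+\eta-s)$ on $[\eta,1]$. With $s=|S\cap O|/k$, define

$$c_1(S)=\min\{1-\eta,\ 1-e^{-|S\setminus O|/k}\chi(s)\},\qquad p_1(S)=p\,e^{a(s-\eta)_+}.$$

Let $c_0=0$ and $p_0=1-p_1$. The function $\chi$ is positive, decreasing and convex, so $c_1$ is normalized, monotone and submodular. For a small constant $p>0$, the weights are $(a,b)$-bounded. Also $F(O)=p(1-\eta)e^{a(1-\eta)}$.

Compare these oracles with $p_1\equiv p$ and $c_1(S)=\min\{1-\eta,1-e^{-|S|/k}\}$, which do not depend on $O$. Weights are queried only on feasible sets. The utilities agree whenever $|S|\ge(1+\ln(1/\eta))k$. On any fixed smaller set, the answers agree unless $|S\cap O|>\eta k$. For large $k$, that event has probability at most $2^k(|S|/n)^{\eta k}\le2^{-k}$.

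Fix the random bits of the algorithm and run it on the oracles that do not depend on $O$. Take a union bound over its queries and its output. With probability $1-o(1)$, it behaves identically on the true instance and returns a set of value at most $p(1-1/e)$. Taking $\eta$ small proves the claim. ∎
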